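# Imitating a pool of equilibria: the exponent is $\log_2(K+1)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive Multi-Agent Imitation Learning (MAIL) finds an $\varepsilon$-Nash equilibrium of a zero-sum Markov game with polynomially many queries to one equilibrium expert. We determine how much of this guarantee survives when each episode is served by an unidentified member of a pool of $K$ equilibrium experts. Such a mixture is itself an exact equilibrium, yet imitating it has quasi-polynomial query complexity. For fixed $K$, with $S$ states and horizon $H$, every algorithm needs order $(SH)^{\lfloor\log_2(K+1)\rfloor}H^2/\varepsilon^2$ queries, even with known dynamics and two actions per player. We give an algorithm with exponent $\lceil\log_2(K+1)\rceil$ and rate $\varepsilon^{-2}$ that needs no separation between the experts. The powers of $S$ and $\varepsilon$ are therefore exact for $K=1,3,7,15,\dots$. We also show that with only two experts, every algorithm that returns Markov policies has a constant Nash gap on some instance, however many queries it makes.

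## 1 Introduction

In MAIL, a learner who never observes rewards uses demonstrations to build policies that cannot be exploited. Freihaut et al. (2025b) identify coverage as the obstacle to doing this from a fixed dataset, and they remove the obstacle by interaction. Their algorithm MAIL-WARM learns to reach every relevant state and then clones the expert there. It uses $\widetilde O(H^7S^3A^3/\varepsilon^2)$ queries, where $A$ bounds the number of actions. The expert may be any Markov Nash equilibrium, and it need not play well at states that the equilibrium avoids.

The same paper uses a second way of improving coverage. Appealing to the convexity of zero-sum equilibria, it draws the data for one experiment from a combination of several equilibria. This is a natural model of demonstrations collected from several skilled players. It also looks harmless, since following a randomly chosen equilibrium for a whole episode is again an exact equilibrium. We ask whether the two ideas can be used together.

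> **Question 1.** *Does interactive MAIL keep a polynomial guarantee when the demonstrator is a mixture of $K$ equilibria?*

> **Question 2.** *If not, what is the best possible dependence on the size of the game, and can the rate $\varepsilon^{-2}$ be kept?*

Our contributions are as follows.

1. We answer Question 1 in the negative. A pool of $2^m-1$ experts can hide the information that the learner needs in a single $m$-tuple of states. This forces about $(SH)^m$ queries.
2. We show that Markov outputs, including those of MAIL-WARM, already fail for two deterministic experts in a game with five states.
3. We answer Question 2 with an algorithm, MAIL-POOL, whose warm-up covers $m$-tuples of states. Its analysis rests on a stability inequality for moments of sparse signed measures that holds however close the atoms are.

Table 1 summarizes the results.

| Result | Experts | Output | Expert queries |
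|---|---|---|---|
| MAIL-WARM (Freihaut et al., 2025b) | $1$ | Markov | $\widetilde O(H^7S^3A^3/\varepsilon^2)$ |
| **Lower bound, Theorem 3.1** | $K$ | any | $\Omega_K\big((SH)^{\lfloor\log_2(K+1)\rfloor}H^2/\varepsilon^2\big)$ |
| **Lower bound, Theorem 3.2** | $2$ | Markov | no number suffices |
| **MAIL-POOL, Theorem 3.3** | $K$ | mixture of Markov policies | $\widetilde O_K\big((SH)^{\lceil\log_2(K+1)\rceil}A^2H^5/\varepsilon^2\big)$ |

*Table 1. The subscript $K$ hides factors that depend only on $K$.*

## 2 Preliminaries

**Zero-sum Markov games.** A game has stages $h\in[H]$, a set of $S$ states, and action sets $\mathcal A,\mathcal B$ of size at most $A$. It has an initial distribution $d_0$, transitions $P_h(s'|s,a,b)$ and rewards $r_h(s,a,b)\in[-1,1]$. Player 1 maximizes the total reward and player 2 minimizes it. We call $x=(h,s)$ a *node* and write $\tau=(x_h,a_h,b_h)_{h\le H}$ for a trajectory.

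A policy may use the history and private randomness. It is *Markov* if it draws each action independently from a distribution that depends only on the current node. A *joint policy* $\pi$ chooses both actions. Let $V(\mu,\nu)$ be the expected total reward and $v^\star$ the value of the game. Define
$$\text{Nash-Gap}(\mu,\nu)=\max_{\mu'}V(\mu',\nu)-\min_{\nu'}V(\mu,\nu').$$
The gap is the sum of the two nonnegative terms $v^\star-\min_{\nu'}V(\mu,\nu')$ and $\max_{\mu'}V(\mu',\nu)-v^\star$. A pair is an *equilibrium* if its gap is zero, that is, if each policy secures $v^\star$. For Markov pairs this is the notion used by Freihaut et al. (2025b). A Markov pair is *Markov perfect* if it is an equilibrium from every node.

## 3 Setting and Main Results

A **$K$-pool** consists of Markov equilibria $(\mu^k,\nu^k)_{k\in[K]}$ and a probability vector $w$ on $[K]$.

Before each episode, an index $k\sim w$ is drawn independently and kept hidden. The learner controls both players. At the current node $x$ it may make any number of *queries*, each of which returns an independent draw from $\mu^k(\cdot|x)\otimes\nu^k(\cdot|x)$. The learner knows $K$ and never observes rewards. For $K=1$ this is the interactive setting of Freihaut et al. (2025b).

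Let $\bar\mu$ be the policy that draws $k\sim w$ once and then follows $\mu^k$, and define $\bar\nu$ likewise. Both secure $v^\star$, so $(\bar\mu,\bar\nu)$ is an equilibrium.

### 3.1 Main results on lower bounds

**Theorem 3.1.** *Let $m\ge1$, $K\ge2^m-1$, $S\ge16$, $H\ge4m\log_2S$ and $0<\varepsilon\le1/8$. Suppose that an algorithm, on every game of this size with two actions per player and on every $K$-pool, makes at most $Q$ queries in expectation and returns a pair with Nash gap at most $\varepsilon$ with probability at least $2/3$. Then*
$$Q\ \ge\ \Big(\frac{SH}{128\,m}\Big)^m\frac{H^2}{6000\,\varepsilon^2}.$$
*If the guarantee is required only for pools of deterministic experts, then $Q\ge\frac13\big(SH/(128m)\big)^m$. Both bounds hold even if the transitions are known.*

Theorem 3.1 allows arbitrary output policies. For Markov outputs, more data does not help.

**Theorem 3.2.** *There are six instances with $H=3$, $S=5$, two actions per player and two deterministic experts such that every algorithm with Markov output has expected Nash gap at least $1/6$ on one of them.*

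### 3.2 Main result on upper bounds

**Theorem 3.3.** *Let $m=\lceil\log_2(K+1)\rceil$ and $\varepsilon,\delta\in(0,1)$. For every game with unknown transitions and every $K$-pool, MAIL-POOL returns a pair with Nash gap at most $\varepsilon$ with probability at least $1-\delta$. Two choices of its parameters give the query bounds*
$$\text{(a)}\quad(2K)^{O(K^2)}\,\widetilde O\Big(\frac{(SH)^mA^2H^5}{\varepsilon^2}\Big),\qquad\qquad\text{(b)}\quad(2K)^{O(m)}\,\widetilde O\Big(\frac{(SH)^mA^2H^7}{\varepsilon^4}\Big).$$
*The warm-up makes no queries. It uses $\widetilde O(\mathrm{poly}(S,A,H)/\varepsilon^2)$ episodes times the same function of $K$, and the degree of the polynomial does not depend on $K$.*

For fixed $K=2^m-1$, bound (a) exceeds the lower bound by a factor $\widetilde O_K(A^2H^3)$. In the range of Theorem 3.1, the optimal dependence on $S$ and $\varepsilon$ is thus $S^2/\varepsilon^2$ for three experts, $S^3/\varepsilon^2$ for seven, and so on.

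Bound (b) handles growing pools. For example, take $K=S$, two actions, $\varepsilon=1/8$ and $H=\lceil8\log_2^2S\rceil$. The two theorems then give query complexity $S^{\Theta(\log S)}$.

### 3.3 When pooling is harmless

The difficulty comes from what the experts do at nodes that their own equilibria never reach.

**Proposition 3.4.** *Draw $k\sim w$, play $(\mu^k,\nu^k)$, and let $\rho_h$ be the law of $s_h$. There is a single Markov perfect pair $(\mu^\circ,\nu^\circ)$ such that $(s_h,a_h)\sim\rho_h\otimes\mu^\circ_h$ and $(s_h,b_h)\sim\rho_h\otimes\nu^\circ_h$ for every $h$. If every member of the pool is Markov perfect, then so is their node-by-node average.*

Behavior Cloning on the pool's own trajectories therefore behaves, at each stage, as it does with one expert. Pools computed by value iteration, as in the experiments of Freihaut et al. (2025b), are also safe. It is the coverage-free guarantee for arbitrary equilibria that does not survive pooling.

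## 4 Lower bound

We describe the ideas here and give the proofs in Appendix B.

Player 2 may quit at once for payoff zero. If she enters, she passes through $m$ blocks and picks one of about $SH/m$ *sites* in each. Player 1 outputs a bit at each chosen site, and the final payoff depends on the parity of these bits. One unknown site in each block is *special*.

The experts are indexed by the nonzero vectors $z\in\mathbb F_2^m$. In block $j$, expert $z$ outputs $z_j$ at ordinary sites and $z_j+z_{j+1}$ at the special site, with indices taken cyclically. For $m=2$ the outputs are:

| Expert | Block 1, ordinary | Block 1, special | Block 2, ordinary | Block 2, special |
|---|---|---|---|---|
| $10$ | 1 | 1 | 0 | 1 |
| $01$ | 0 | 1 | 1 | 1 |
| $11$ | 1 | 0 | 1 | 0 |

Three of the four ways to pick one column per block show a uniform element of $\{10,01,11\}$. Only the two special columns together show something different. For general $m$, a route that misses even one special site reveals nothing about the others.

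Hiding information is not enough, because the learner only has to be unexploitable and need not reproduce the pool. We therefore compare with a pool that has no special sites, and we add a public coin to the game. The coin lets every member of this second pool produce odd parity at least half of the time. We can then choose rewards under which the two pools demand incompatible behavior on the special route.

Theorem 3.2 exploits a related conflict. Some reward functions consistent with the data require player 1 to randomize. Others require him to repeat his previous action after the state has stopped revealing it. A mixture can do both, but a Markov policy cannot.

## 5 Interactive MAIL algorithm

From now on, outside Appendix B, set $m=\lceil\log_2(K+1)\rceil$ and $R=2K$. Then
$$m+1\le R<2^{m+1}.\tag{1}$$
Let $\mathcal T$ be the family of nonempty sets of at most $m$ nodes with distinct stages, so that $|\mathcal T|\le(SH)^m$. We write $T\subseteq\tau$ when $\tau$ visits every node of $T$.

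At each visited node, the algorithm collects $R$ *batches* of $q$ answers. A **test** on $T\in\mathcal T$ for player 1 assigns to each batch at each node of $T$ an action $a$ and a threshold $j\in\{0,\dots,q+1\}$. The batch contributes $+1$ if $a$ occurs in it at least $j$ times, and $-1$ otherwise. The test returns the product of these signs. Threshold $0$ ignores a batch. Tests for player 2 are defined in the same way. Set
$$\iota=\log\big(10\,(SH)^m(A(q+2))^{Rm}/\delta\big).$$

> **Algorithm 1: MAIL-POOL**
>
> **Input:** pool size $K$, accuracy $\kappa$, batch size $q$, confidence $\delta$.
>
> 1. **Warm-up.** Without queries, compute the joint policy $\pi^{\rm e}$ of Lemma 6.1.
> 2. **Labelling.** Run $\pi^{\rm e}$ for $n=\lceil256\,\iota(SH)^m/\kappa^2\rceil$ episodes, collecting $R$ batches at each visited node. Let $n(T)$ be the number of episodes with $T\subseteq\tau$.
> 3. **Fitting.** Find a mixture $\hat\mu$ of $K$ Markov policies such that, for every $T$ with $n(T)>0$, the mean of every test on $T$ is within $\sqrt{2\iota/n(T)}$ of its empirical mean. Find $\hat\nu$ likewise. Choose arbitrarily if no such mixture exists.
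> 4. **Return** $(\hat\mu,\hat\nu)$.

The mean of a test under a mixture is computed as in the protocol: one component is drawn, and it generates all the batches. The algorithm is not claimed to be computationally efficient.

## 6 Analysis

### 6.1 Phase 1: Covering tuples of nodes

**Lemma 6.1.** *For $\kappa\in(0,1)$, there is a procedure that uses $\widetilde O(\mathrm{poly}(S,A,H)/\kappa^2)$ episodes and no queries, and returns a joint policy $\pi^{\rm e}$ and a set $\mathcal E$ of trajectories. Write $p(T)=\Pr_{\pi^{\rm e}}(T\subseteq\tau)$. With probability at least $1-\delta/2$, every joint policy $\pi$ satisfies*
$$\Pr\nolimits_\pi(\tau\notin\mathcal E)\le\kappa,\qquad\sum_{T\in\mathcal T}\frac{\Pr_\pi(\tau\in\mathcal E,\ T\subseteq\tau)}{p(T)}\le e^2|\mathcal T|,$$
*where $0/0=0$.*

The proof, in Appendix C.1, combines reward-free exploration with an optimal design.

### 6.2 Phase 2: From tuples to trajectories

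The true and fitted mixtures differ by a signed measure with $R$ atoms. The next lemma controls such a measure by moments in $m$ variables at a time. The bound is linear in the moment error, which is what preserves the rate $\varepsilon^{-2}$.

For $\theta,f\in\mathbb R^R$, write $\langle f\rangle=\sum_k\theta_kf(k)$. Products of vectors are taken coordinatewise, and $f^\alpha=\prod_if_i^{\alpha_i}$.

**Lemma 6.2 (Moment stability).** *Assume (1). Let $\theta\in\mathbb R^R$ and $f_1,\dots,f_d\in[-1,1]^R$. Suppose $|\langle f^\alpha\rangle|\le\eta$ for every $\alpha\in\{0,\dots,R\}^d$ with at most $m$ nonzero entries. Then*
$$|\langle f_1\cdots f_d\rangle|\le(2R)^{2Rd}\,\eta.$$

*Proof.* Put $t=1/(2R)$ and $\psi(\alpha)=\sum_i\alpha_i(2R-\alpha_i)$. Let $\alpha$ maximize $t^{\psi(\alpha)}|\langle f^\alpha\rangle|$ over $\{0,\dots,R\}^d$. We may assume that the maximum is positive.

Define the linear form $\ell(v)=2\sum_i(R-\alpha_i)v_i$. Then $\psi(\alpha+v)=\psi(\alpha)+\ell(v)-\|v\|_2^2$, so maximality gives
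$$t^{\ell(v)}\,|\langle f^{\alpha+v}\rangle|\le t^{\|v\|_2^2}\,|\langle f^\alpha\rangle|\qquad\text{whenever }\alpha+v\in\{0,\dots,R\}^d.\tag{2}$$

*No entry of $\alpha$ equals $R$.* Suppose $\alpha_i=R$. The vector $\prod_{k=1}^R(f_i-f_i(k))$ is zero. Hence $f_i^R=\sum_{j=1}^Rc_jf_i^{R-j}$ with $|c_j|\le\binom Rj$. Apply (2) with $v=-je_i$, for which $\ell(v)=0$. This gives
$$|\langle f^\alpha\rangle|\le\sum_{j=1}^R\binom Rjt^{j}\,|\langle f^\alpha\rangle|\le(\sqrt e-1)\,|\langle f^\alpha\rangle|,$$
a contradiction.

*At most $m$ entries of $\alpha$ are nonzero.* Otherwise, fix a set $J$ of $m+1$ coordinates where $\alpha$ is nonzero. For $\beta,\beta'\in\{0,1\}^J$, extended by zeros, the vector $\alpha+\beta-\beta'$ lies in $\{0,\dots,R\}^d$ by the previous step. Define
$$M_{\beta\beta'}=t^{\ell(\beta-\beta')}\langle f^{\alpha+\beta-\beta'}\rangle=\sum_{k=1}^R\theta_k\,\big(t^{\ell(\beta)}f^\beta(k)\big)\big(t^{-\ell(\beta')}f^{\alpha-\beta'}(k)\big).$$
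The last expression shows that $M$ has rank at most $R$.

Every diagonal entry of $M$ equals $\langle f^\alpha\rangle$. By (2), the off-diagonal entries of a row have total absolute value at most
$$\big((1+t)^{m+1}-1\big)|\langle f^\alpha\rangle|\le(\sqrt e-1)|\langle f^\alpha\rangle|.$$
So $M$ is strictly diagonally dominant and has rank $2^{m+1}>R$, a contradiction.

The hypothesis therefore applies to $\alpha$, and the maximum is at most $\eta$. Evaluating the objective at $(1,\dots,1)$ gives $t^{(2R-1)d}|\langle f_1\cdots f_d\rangle|\le\eta$. ∎

The proof needs higher powers of a single variable. This is why the algorithm queries repeatedly at each node.

Now let $\bar\mu$ and $\hat\mu$ be any two mixtures of $K$ Markov policies. Let $\mathrm{err}(T)\le2$ be the largest absolute difference between their means over all tests on $T$. Define
$$\mathrm{err}(\tau)=\max_{T\in\mathcal T,\,T\subseteq\tau}\mathrm{err}(T),\qquad\mathrm{Err}=\sup_\pi\mathbb E_\pi[\mathrm{err}(\tau)],\qquad\mathrm{Dist}=\sup_\nu\big\|\Pr\nolimits_{\bar\mu,\nu}-\Pr\nolimits_{\hat\mu,\nu}\big\|_1.$$
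The last norm is taken over trajectories.

**Lemma 6.3 (Transfer).** *For every $\Delta\in(0,1)$,*
$$\text{(a)}\quad\mathrm{Dist}\le(2R)^{2R^2}\big(\mathrm{Err}+2RAH\,e^{-2q/(AH)^2}\big),$$
$$\text{(b)}\quad\mathrm{Dist}\le R^{m+1}\big(\mathrm{Err}+2R^2e^{-q\Delta^2/2}\big)+2RAH\Delta.$$

The two parts are proved in Appendices C.2 and C.3.

**Proof of Theorem 3.3.** The policy $\pi^{\rm e}$ ignores the answers, so the hidden indices are independent of the trajectories. Given the trajectories, the $n(T)$ observed values of a test on $T$ are therefore i.i.d. signs whose mean is the one under the true mixture.

Hoeffding's inequality, the Chernoff bound and a union bound show that the following hold together with probability at least $1-\delta/2$:

- $\bar\mu$ and $\bar\nu$ are feasible in Step 3.
- $n(T)\ge np(T)/2$ whenever $np(T)\ge8\iota$.

On this event,
$$\mathrm{err}(T)^2\le\frac{32\,\iota}{n\,p(T)}\qquad\text{for all }T.$$
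Indeed, if $np(T)\ge8\iota$ this follows from $\mathrm{err}(T)\le2\sqrt{2\iota/n(T)}$, and otherwise it follows from $\mathrm{err}(T)\le2$. On the event of Lemma 6.1, Cauchy–Schwarz then gives, for every $\pi$,
$$\mathbb E_\pi[\mathrm{err}(\tau)]\le2\kappa+\Big(\sum_T\Pr\nolimits_\pi(\tau\in\mathcal E,\,T\subseteq\tau)\,\mathrm{err}(T)^2\Big)^{1/2}\le2\kappa+\sqrt{\frac{32e^2\iota|\mathcal T|}{n}}\le3\kappa.$$

For (a), let $\Gamma=(2R)^{2R^2}$. For (b), let $\Gamma=R^{m+1}$ and $\Delta=\varepsilon/(8RAH^2)$. In both cases set $\kappa=\varepsilon/(16\Gamma H)$, and take
$$q=\big\lceil\tfrac12(AH)^2\log(2RAH/\kappa)\big\rceil\ \text{ in (a)},\qquad q=\big\lceil2\Delta^{-2}\log(2R^2/\kappa)\big\rceil\ \text{ in (b)}.$$
The exponential term inside the parentheses of Lemma 6.3 is then at most $\kappa$, so $\mathrm{Dist}\le\varepsilon/(2H)$.

Total rewards lie in $[-H,H]$, so $V(\hat\mu,\nu)\ge V(\bar\mu,\nu)-\varepsilon/2\ge v^\star-\varepsilon/2$ for every $\nu$. The same argument applies to $\hat\nu$, and the Nash gap is at most $\varepsilon$. The number of queries is $nHRq$, which gives the stated bounds. ∎

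## 7 Conclusion and future directions

With one expert, interactive MAIL needs to cover states. With $K$ unidentified experts it needs to cover tuples of about $\log_2(K+1)$ states, and it must return a policy with memory. The rate $\varepsilon^{-2}$ survives, but no guarantee can be polynomial in both the size of the game and $K$.

Three questions remain open. First, our exponents differ by one when $K+1$ is not a power of two. Second, we do not know whether the rate $\varepsilon^{-2}$ of bound (a) can be combined with the quasi-polynomial constant of bound (b). Third, the design and fitting steps would need efficient implementations to be of practical use.

## Appendix A: Related Work

**Multi-agent imitation learning.** Tang et al. (2024) showed that matching an expert's value does not control incentives to deviate. Freihaut et al. (2025a) gave sample complexity bounds for the Nash gap, and Freihaut et al. (2025b) obtained the interactive rate $\varepsilon^{-2}$. Our two-phase scheme follows theirs. Viano et al. (2026) extended the scheme to linear and discounted games, and Bergerault et al. (2026) studied the exploitability of policies that match expert data. In these works the demonstrator is a single Markov profile.

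**Latent and reward-mixing MDPs.** If an answer is read as a reward, our protocol with one query per node has the observation structure of a reward-mixing MDP. The closest technical work is thus Kwon et al. (2022). For $K$ contexts they match moments on tuples of $2K-1$ state–action pairs, and their sample complexity has that exponent. They reduce it to $O(\log K)$ when the reward probabilities lie on a fixed grid, which includes deterministic rewards. Fitting a model to statistics of tuples is their idea. Our exponent $\lceil\log_2(K+1)\rceil$ holds for arbitrary mixed experts and has a matching lower bound.

Kwon et al. (2022) also prove an $(SA)^{\Omega(\sqrt K)}$ lower bound for reward maximization. It assumes one observation per visit, so it does not conflict with Theorem 3.3. Hiding a signal on one action sequence is the usual pattern in lower bounds for latent MDPs (Kwon et al., 2021, 2022). Upper bounds for general latent MDPs are due to Kwon et al. (2024).

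**Sparse mixtures.** Appendix C.2 removes one component at a time by subtracting a minimum. This adapts the inductions of Chen and Moitra (2019) and Kwon et al. (2022). Our rescaling of the resulting factors avoids their loss of $H^{O(K)}$.

Repeated draws from one component are a standard way to obtain higher moments (Rabani et al., 2014). The noiseless fact behind Lemma 6.2, that a sparse measure is determined by moments involving few variables, is known from multivariate Prony methods (Sauer, 2018). Lemma 6.2 supplies the uniform stability that we need. Lemma C.1 is a form of the partial identification principle of Wigderson and Yehudayoff (2016), and we include a short proof.

## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Theorem 3.1

**Parameters.** Let $W$ be the largest power of two with $8W+5\le S$. Put $D=\lceil H/(4m)\rceil$ and $L=WD$. Since $W\ge S/32$, we have $L\ge SH/(128m)$. Also $L\ge D\ge4$.

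For the first claim set $(\Lambda,\xi)=(H/4,\,16\varepsilon/H)$. For the deterministic claim set $(\Lambda,\xi)=(4\varepsilon,\,1)$. In both cases $\Lambda\le H/4$ and $\Lambda\xi=4\varepsilon\le1/2$.

**Dynamics.** All instances share the following dynamics, with actions in $\{0,1\}$. At stage 1, player 2 either *quits* to an absorbing state with zero reward or *enters*. On entry, a fair coin $c$ is drawn. From then on the state records $c$ and a parity bit $p$, which starts at $0$.

There follow $m$ blocks of $\log_2W+D+1$ stages each. A block runs as follows.

1. Player 2 spells out one of $W$ lanes in binary.
2. During the next $D$ stages she chooses when to leave the lane. She is forced to leave at the last of them.
3. Leaving leads to a *site*, identified by the lane and the leaving time. There the action of player 1 is added to $p$ modulo 2.
4. The game waits until the block ends.

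Each block has $L$ sites, and the chosen sites form a *route* in $[L]^m$. After block $m$ the state stays fixed.

For each value of $(c,p)$, a stage needs at most $W$ lane states, $W$ site states and one waiting state. So $4(2W+1)+1\le S$ states suffice. Since $\log_2W\le\log_2S-3$, stage 1 and the blocks together occupy at most $1+m(\log_2S-1)+H/4\le H/2$ stages. Any *final payoff* of absolute value at most $2\Lambda$ can therefore be spread over the remaining stages with rewards in $[-1,1]$.

**Experts.** The experts are indexed by $Z=\mathbb F_2^m\setminus\{0\}$ with uniform weights. If $K>|Z|$, we add copies with weight zero.

Every $\nu^z$ quits at stage 1 and plays $0$ elsewhere. Every $\mu^z$ plays $0$ away from the sites. At each site, $\mu^z$ has a *label* in $\mathbb F_2$ that does not depend on $p$. It plays this label in blocks $1,\dots,m-1$. In block $m$ it plays the label with probability $(1+\xi)/2$.

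The last site is chosen before this randomization. So against any opponent, given entry, $z$, the coin and the route, the final parity satisfies
$$\mathbb E[(-1)^p]=\xi\,(-1)^{y_1+\dots+y_m},\tag{3}$$
where $y$ is the vector of labels on the route.

*The instance $\mathcal I_0$.* Define a permutation $z\mapsto z'$ of $Z$ by $e_1'=e_1$ and $z'=z+e_1$ otherwise. At least one of $z$ and $z'$ has odd weight. At every site of block $j$, expert $z$ has label $z_j$ if $c=0$ and $z'_j$ if $c=1$. The only reward is the final payoff $-\Lambda(-1)^p$.

*The instances $\mathcal I_\sigma$, for $\sigma\in[L]^m$.* For either value of the coin, expert $z$ has label $z_j+z_{j+1}$ at site $\sigma_j$ of block $j$, where $z_{m+1}=z_1$. It has label $z_j$ at the other sites of that block. Player 1 receives reward $1$ whenever the site chosen in a block $j$ differs from $\sigma_j$. The final payoff is $\Lambda((-1)^p-\xi)$.

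**Step 1: All experts are equilibria.** Quitting holds player 1 to zero. It therefore suffices to show that each $\mu^z$ earns at least zero after entry. This also shows $v^\star=0$.

In $\mathcal I_0$, equation (3) gives the payoff $-\frac{\Lambda\xi}2\big((-1)^{|z|}+(-1)^{|z'|}\big)\ge0$, where $|z|$ is the Hamming weight.

In $\mathcal I_\sigma$, the labels on the route $\sigma$ sum to zero, so the expected payoff on that route is zero. On any other route it is at least $1-2\Lambda\xi\ge0$.

**Step 2: Other routes reveal nothing.** In $\mathcal I_0$, the label vector is uniform on $Z$ for every coin value and every route.

The same holds in $\mathcal I_\sigma$ for every route other than $\sigma$. To see this, note that $z\mapsto y$ is linear, and that $y_{j_0}=z_{j_0}$ for some block $j_0$. Suppose $y=0$. Then $z_{j_0}=0$, and each equation $y_j=0$ says either $z_j=0$ or $z_j=z_{j+1}$. Going backwards around the cycle from $j_0$ gives $z=0$. So the map is invertible and permutes $Z$.

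Every proper prefix of a route extends to a route other than $\sigma$. Hence the labels on proper prefixes also have the same law in $\mathcal I_0$ and $\mathcal I_\sigma$.

Call a query *$\sigma$-critical* if it is made at the last site of an episode whose route is $\sigma$, and let $N_\sigma$ count such queries. The transitions do not depend on the hidden index, and the learner's choices depend on it only through earlier answers. So the conditional law of the next answer, given the transcript, is determined by the joint law of the labels on the sites visited so far in the current episode. It follows that this conditional law is the same in $\mathcal I_0$ and $\mathcal I_\sigma$, except at $\sigma$-critical queries.

**Step 3: The two instances need different outputs.** Let $Y_\sigma$ be the expectation of $(-1)^p$ when the output $\hat\mu$ faces an opponent who enters and follows $\sigma$. This number depends only on $\hat\mu$ and the shared dynamics.

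A gap of at most $\varepsilon$ in $\mathcal I_0$ requires $-\Lambda Y_\sigma\ge-\varepsilon$, that is, $Y_\sigma\le\xi/4$. In $\mathcal I_\sigma$ it requires $\Lambda(Y_\sigma-\xi)\ge-\varepsilon$, that is, $Y_\sigma\ge3\xi/4$. Writing $\mathbb P_0$ and $\mathbb P_\sigma$ for the laws of the algorithm's run, we get
$$\mathrm{TV}(\mathbb P_0,\mathbb P_\sigma)\ge1/3\qquad\text{for every }\sigma.$$

**Step 4: Counting.** A query is critical for at most one $\sigma$. So some $\sigma$ has $\mathbb E_0N_\sigma\le Q/L^m$.

In the deterministic case, couple the two runs until the first $\sigma$-critical query. This gives $1/3\le\mathbb P_0(N_\sigma\ge1)\le Q/L^m$, as claimed.

In the other case $\xi\le1/8$. At a critical query, both conditional laws of player 1's answer are Bernoulli with means in $[\frac{1-\xi}2,\frac{1+\xi}2]$. Their KL divergence is at most their $\chi^2$ divergence, which is at most $4\xi^2/(1-\xi^2)\le5\xi^2$. Pinsker's inequality and the chain rule give
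$$\tfrac29\le\mathrm{KL}(\mathbb P_0\|\mathbb P_\sigma)\le5\xi^2\,Q/L^m.$$
Substituting $\xi=16\varepsilon/H$ yields $Q\ge L^mH^2/(5760\,\varepsilon^2)$. ∎

### B.2 Proof of Theorem 3.2

**Dynamics.** At stage 1, player 2 quits for total reward zero or enters. After entry, the stage-2 state is a fair coin $c$. The stage-3 state is $(c,u)$, where $u=a_2\oplus b_2$.

**Pools.** For $i\in\{0,1\}$, pool $i$ has two equally likely experts $k\in\{0,1\}$. After entry, $\mu^k$ plays $k\oplus ic$ at stages 2 and 3. Each $\nu^k$ quits. All remaining expert actions are $0$.

In either pool, player 1's answers after entry repeat one fair bit that is independent of $c$. The two pools are therefore indistinguishable.

**Rewards.** Rewards not listed here are zero.

- Four instances use pool $i\in\{0,1\}$ with reward $r_2=\pm(-1)^{a_2+ic+c}$. Expert $k$ earns $\pm\mathbb E(-1)^{k+c}=0$.
- Two instances use pool $0$ and a bit $b^\circ$, with $r_2=\mathbf 1[b_2\ne b^\circ]$ and $r_3=-\mathbf 1[a_3\ne u\oplus b^\circ]$. An expert has $a_3=a_2$, so these two rewards cancel against every opponent.

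In all six instances, $v^\star=0$ and the experts are equilibria.

**No Markov policy suits all six.** Fix a Markov policy $\mu$. Put $t_c=\mathbb E_\mu[(-1)^{a_2}\mid c]$ and $t=\max(|t_0|,|t_1|)$.

In the first four instances, entry yields the payoffs $\pm(t_0-t_1)/2$ and $\pm(t_0+t_1)/2$. The four gaps therefore sum to at least $\frac12|t_0-t_1|+\frac12|t_0+t_1|=t$.

In the last two, let player 2 enter and play $b^\circ$. Player 1 then loses $\Pr(a_3\ne a_2)$. Summing over the two values of $b^\circ$, the gaps total at least
$$\mathbb E_c\sum_{u,a}\mu_2(a|c)\,\mu_3(1-a|c,u)\ \ge\ 2\,\mathbb E_c\min_a\mu_2(a|c)\ \ge\ 1-t.$$

The six gaps thus sum to at least $1$. The algorithm's output has the same law in all six instances, so its expected gap is at least $1/6$ in one of them. ∎

In the last two instances, the node-by-node average of the two experts has gap at least $1/2$. So Markov equilibria need not form a convex set under node-by-node averaging, although mixtures over whole episodes remain equilibria.

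## Appendix C: Omitted Proofs

### C.1 Proof of Lemma 6.1

We combine a design in the style of Kiefer and Wolfowitz (1960) with a multiplicatively accurate model, as is done in batched reinforcement learning (Zhang et al., 2022).

Call a node *$\beta$-significant* if some policy reaches it with probability at least $\beta$. We use Theorem 3.3 of Jin et al. (2020) in the following form. In an MDP with $A'$ actions, $\widetilde O(S^3A'H^5/\beta)$ reward-free episodes suffice to find, with high probability, a policy mixture that visits each action at each $\beta$-significant node with probability at least $\beta/(2SA'H)$.

Apply this to the joint-action MDP, so that $A'\le A^2$, with $\beta=\kappa/(10SH)$. Regard $d_0$ as the transition out of a dummy node, so that a trajectory has $H$ transitions.

Choose a sufficiently large $n_0=\widetilde O(H^2/\beta)$, and run the mixture for $\widetilde O(n_0SA^2H/\beta)$ episodes. For every triple $(x,a,b)$ seen at least $n_0$ times, let $\hat P$ be the empirical law of its first $n_0$ successors. These successors may be regarded as drawn in advance. By Chernoff bounds, the following hold together with probability at least $1-\delta/2$:

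- Every triple with a $\beta$-significant node is seen at least $n_0$ times.
- Wherever $\hat P$ is defined, $P\ge\beta$ implies $e^{-1/H}\le\hat P/P\le e^{1/H}$.
- Wherever $\hat P$ is defined, $P<\beta$ implies $\hat P<3\beta$.

*Keep* a transition if $\hat P$ is defined for it and $\hat P\ge3\beta$. Let $\mathcal E$ be the set of trajectories that use only kept transitions.

A trajectory outside $\mathcal E$ either visits a node that is not $\beta$-significant or uses a transition with $P<9\beta$. Under any policy this has probability at most $SH\beta+9SH\beta=\kappa$.

Every kept transition has $P\ge\beta$. So for $\tau\in\mathcal E$, replacing $P$ by $\hat P$ changes $\Pr_\pi(\tau)$ by a factor in $[1/e,e]$. Let $\hat p_\pi(T)$ be the sum of these modified probabilities over all $\tau\in\mathcal E$ with $T\subseteq\tau$. The vectors $\hat p_\pi$ form a polytope.

Discard the sets $T$ with $\hat p_\pi(T)=0$ for all $\pi$, since they contribute zero to the sum in the lemma. Let $\pi^{\rm e}$ maximize $\sum_T\log\hat p_\pi(T)$. First-order optimality gives
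$$\sum_T\frac{\hat p_\pi(T)}{\hat p_{\pi^{\rm e}}(T)}\le|\mathcal T|\qquad\text{for every }\pi.$$
Finally, $\Pr_\pi(\tau\in\mathcal E,T\subseteq\tau)\le e\,\hat p_\pi(T)$ and $p(T)\ge\hat p_{\pi^{\rm e}}(T)/e$. ∎

### C.2 Proof of Lemma 6.3(a)

List the components of $\bar\mu$ and then those of $\hat\mu$ as $\mu^1,\dots,\mu^R$. Let $\theta=(w,-\hat w)$ be the signed weights, so that $\langle1\rangle=0$ and $\|\theta\|_1=2$.

Fix $\nu$. For a trajectory $\tau$, put $u_h(k)=\mu^k(a_h|x_h)$. Let $\omega(\tau)$ be the product of the initial, transition and player-2 action probabilities along $\tau$. Then
$$\Pr\nolimits_{\bar\mu,\nu}(\tau)-\Pr\nolimits_{\hat\mu,\nu}(\tau)=\omega(\tau)\,\langle u_1\cdots u_H\rangle.\tag{4}$$

**Step 1: Reduction to fewer than $R$ factors.** Given $\tau$ and a set $I\subseteq[H]$ of *marked* stages, define $U_1=[R]$ and
$$\lambda_h=\min_{k\in U_h}u_h(k),\qquad U_{h+1}=\begin{cases}\{k\in U_h:u_h(k)>\lambda_h\},&h\in I,\\U_h,&h\notin I.\end{cases}$$
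Call $I$ *admissible* if none of $U_1,\dots,U_{H+1}$ is empty. Each mark removes at least one index, so an admissible $I$ has $|I|\le R-1$. Put
$$\gamma_h=\frac1{AH}+\sum_{k\in U_h}(u_h(k)-\lambda_h),\qquad g_h=\frac{u_h-\lambda_h}{2\gamma_h},\qquad F(\tau,I)=\omega(\tau)\prod_{h\notin I}\lambda_h\prod_{h\in I}2\gamma_h.$$

Expand the product in (4) in the order $h=1,\dots,H$, using $u_h=\lambda_h+2\gamma_hg_h$ and marking $h$ when the second term is chosen. The partial product before stage $h$ vanishes outside $U_h$. So a branch in which the set becomes empty contributes zero, and
$$\omega(\tau)\langle u_1\cdots u_H\rangle=\sum_{I\text{ admissible}}F(\tau,I)\,\Big\langle\prod_{h\in I}g_h\Big\rangle.\tag{5}$$

**Step 2: The weights $F$ are dominated by a policy.** We build a policy for player 1 that privately marks stages and updates $U_h$ as above. At the start, and after each mark, it draws $j$ uniformly from $U_h\cup\{0\}$. Until the next mark it acts as follows.

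- If $j\in U_h$, it draws $a_h$ from $\mu^j$ and marks the stage with probability $1-\lambda_h/u_h(j)$.
- If $j=0$, it draws a stage uniformly from $[H]$. At that stage, if it has not passed, it plays a uniform action and marks. At other stages it follows a fixed member of $U_h$ without marking.

If the set becomes empty, the policy continues arbitrarily.

Fix $\tau$ and an admissible $I$. Consider a maximal run of unmarked stages, possibly empty, followed by a mark at stage $h$. Summing over $j$, the policy produces the prescribed actions and marks on this stretch with probability at least $\gamma_h/(R+1)$ times the product of $\lambda$ over the run. For the final unmarked run, the probability is at least $1/(R+1)$ times the product of $\lambda$ over that run. There are at most $R$ stretches in total.

Let $\pi$ be the joint policy formed by this policy and $\nu$. We have shown that
$$F(\tau,I)\le(2R+2)^R\Pr\nolimits_\pi(\tau,I)\le(2R)^{2R}\Pr\nolimits_\pi(\tau,I).\tag{6}$$

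**Step 3: The factors $g_h$ are approximated by tests.** Fix $\tau$ and an admissible $I$. For $h\in I$, let $\phi_h(y)$ be $(y-\lambda_h)/(2\gamma_h)$ clipped to $[-1,1]$. Let $f_h(k)=\mathbb E\,\phi_h(\hat u)$, where $\hat u$ is the frequency of $a_h$ in a batch drawn from $\mu^k(\cdot|x_h)$. Then $f_h\in[-1,1]^R$.

Take $k\in U_h$. The unclipped variable has mean $g_h(k)\in[0,\frac12]$ and absolute value at most $AH/2$. Clipping occurs only if $|\hat u-u_h(k)|>\gamma_h\ge1/(AH)$. Hoeffding's inequality gives
$$|f_h(k)-g_h(k)|\le\zeta:=AH\,e^{-2q/(AH)^2}.$$

We now compare the products $\prod_{h\in I}f_h$ and $\prod_{h\in I}g_h$ at each index $k$.

- If $k\in U_{H+1}$, all factors lie in $[-1,1]$ and agree up to $\zeta$. The products differ by at most $R\zeta$.
- Otherwise $k\in U_h\setminus U_{h+1}$ for some $h\in I$. Then $g_h(k)=0$ and $|f_h(k)|\le\zeta$, so the products differ by at most $\zeta$.

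Hence $|\langle\prod_Ig_h\rangle|\le|\langle\prod_If_h\rangle|+2R\zeta$.

**Step 4: Applying Lemma 6.2.** A nondecreasing function from $\{0,1/q,\dots,1\}$ to $[-1,1]$ is a convex combination of the $q+2$ threshold signs. This applies to each $\phi_h$.

Let $\alpha\in\{0,\dots,R\}^I$ have between $1$ and $m$ nonzero entries. Apply $\phi_h$ to $\alpha_h$ distinct batches at $x_h$, and multiply the results. The product is a convex combination of tests on $\{x_h:\alpha_h>0\}$, and its mean under $\mu^k$ is $f^\alpha(k)$. So $|\langle f^\alpha\rangle|\le\mathrm{err}(\tau)$. The same bound holds for $\alpha=0$, because $\langle1\rangle=0$.

Lemma 6.2 with $d=|I|\le R-1$ now gives
$$\Big|\Big\langle\prod_{h\in I}g_h\Big\rangle\Big|\le(2R)^{2R(R-1)}\,\mathrm{err}(\tau)+2R\zeta.$$
Insert this bound and (6) into (5), and sum over $\tau$. ∎

### C.3 Proof of Lemma 6.3(b)

**Lemma C.1.** *Let $\theta$ be a real function on a finite product set. Suppose its support has at most $R$ points and fewer than $2^{j+1}$ points. Suppose also that the sum of $\theta$ over every set obtained by fixing at most $j$ coordinates has absolute value at most $\eta$. Then $\|\theta\|_\infty\le R^j\eta$.*

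*Proof.* We use induction on $j$. The case $j=0$ is immediate.

Let $y^\star$ take, in each coordinate, a symbol that is most frequent on the support. Any support point $y\ne y^\star$ differs from $y^\star$ in some coordinate $h$. At most half of the support agrees with $y$ in that coordinate. The induction hypothesis, applied to this slice, gives $|\theta(y)|\le R^{j-1}\eta$.

If $y^\star$ is in the support, the bound on the total sum gives $|\theta(y^\star)|\le\eta+(R-1)R^{j-1}\eta\le R^j\eta$. ∎

We keep the notation of Appendix C.2.

**Grouping the components.** For each node $x$ and action $a$, sort the $R$ numbers $\mu^k(a|x)$. Place a *cut* at the midpoint of every gap between consecutive numbers that exceeds $\Delta$. Each number is then more than $\Delta/2$ away from each cut.

Two indices belong to the same *class at $x$* if no cut for any action separates them. Within a class, the action distributions differ by at most $RA\Delta$ in $\ell_1$. Define $\tilde\mu^k$ by using, at each node, the distribution of a fixed representative of the class of $k$. Replacing every $\mu^k$ by $\tilde\mu^k$ changes each of the two trajectory laws by at most $RAH\Delta$ in $\ell_1$.

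**Detecting classes by tests.** Fix $T\in\mathcal T$ and a class $C_x$ at each $x\in T$. For each $x\in T$ and each index outside $C_x$, choose a cut that separates this index from $C_x$, and assign it its own batch at $x$.

Consider the event that all the corresponding empirical frequencies fall on the same side of their cuts as the chosen classes. Its indicator is a product of factors $(1\pm\text{sign})/2$, so it is an average of tests on $T$ and their negatives. By Hoeffding's inequality, its probability under $\mu^k$ is within $mR\,e^{-q\Delta^2/2}$ of $\mathbf 1[k\in\bigcap_xC_x]$. Therefore
$$\Big|\sum_{k\in\bigcap_xC_x}\theta_k\Big|\le\mathrm{err}(T)+2R^2e^{-q\Delta^2/2}.$$

**Summing over trajectories.** Fix $\tau$, and group the indices by their sequence of classes at $x_1,\dots,x_H$. Apply Lemma C.1 with $j=m$, using the last display and $\langle1\rangle=0$. Each group has total signed weight at most $R^m\eta(\tau)$ in absolute value, where $\eta(\tau)=\mathrm{err}(\tau)+2R^2e^{-q\Delta^2/2}$.

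Within a group, all the policies $\tilde\mu^k$ give $\tau$ the same probability. Hence
$$\Big|\sum_k\theta_k\Pr\nolimits_{\tilde\mu^k,\nu}(\tau)\Big|\le R^m\,\eta(\tau)\sum_k\Pr\nolimits_{\tilde\mu^k,\nu}(\tau).$$
Sum over $\tau$ and add the replacement error $2RAH\Delta$. ∎

### C.4 Proof of Proposition 3.4

Let $V^\star$ and $Q^\star$ be the minimax value functions. Suppose that $(\mu^k,\nu^k)$ reaches a node $x$ with positive probability. Then the pair is an equilibrium from $x$, since otherwise a player could gain by deviating only after reaching $x$. So $\mu^k$ secures $V^\star(x)$ from $x$.

From each successor node, $\mu^k$ secures at most $V^\star$. It follows that $\mu^k(\cdot|x)$ is a maximin strategy of the matrix game $Q^\star(x,\cdot,\cdot)$. Maximin strategies of a matrix game form a convex set.

At a node $x=(h,s)$ with $\rho_h(s)>0$, let $\mu^\circ(\cdot|x)$ be the conditional law of $a_h$ given $s_h=s$. It is an average over experts that reach $x$, so it is maximin. At all other nodes choose any maximin strategy. Define $\nu^\circ$ symmetrically. Backward induction shows that $(\mu^\circ,\nu^\circ)$ is Markov perfect.

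If every expert is Markov perfect, the same convexity argument applies at every node, which proves the last claim. ∎
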